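# ON THE DIAMETER OF CLUSTERS OF ZEROES: BEYOND EMBEDDING DIMENSION ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In embedding dimension one, a point estimate β measures the diameter of a small cluster of zeroes, and deflation locates the cluster to within a constant times this diameter. We study how far these two facts extend. Consider the clusters born from a zero of embedding dimension $n$ whose reduced equations begin with $n$ forms of degree $d\ge2$ having no nontrivial common zero. If $n=2$, or if $(n,d)$ is $(3,2)$, $(3,3)$ or $(4,2)$, the diameter has no lower bound proportional to β, whatever the forms. In every other case we prove such a bound for generic forms, and derivatives of order $d-1$ then suffice for deflation to locate the cluster at the scale of its diameter. By contrast, at every isolated zero of embedding dimension two and multiplicity $m$, the least sufficient order is $m-1$. All estimates are local, and their constants are not explicit.

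## Introduction

Giusti, Lecerf, Salvy and Yakoubsohn [8] approximate a cluster of embedding dimension one by a quadratically convergent iteration that stops at a distance comparable to the diameter. Their stopping test rests on a lower bound from [7]: the diameter is at least a constant times a quantity β computed from derivatives at one point. They leave open the general problem of relating the zeroes of deflated or augmented systems to those of the original map.

We show that this lower bound disappears in embedding dimension two. It then returns for generic singularities in higher embedding dimensions, within the class described below and with exactly three exceptions.

### Preliminaries

*Clusters.* Let $F_0=(f_0,g_0)$ be a bounded analytic map from a ball $U\subset\mathbb C^q\times\mathbb C^n$ centered at the origin to $\mathbb C^q\times\mathbb C^n$, with $q\ge0$. We assume that the origin is an isolated zero of multiplicity $m\ge2$ and of corank $n$, its *embedding dimension*. The coordinates $(x,y)$ are chosen so that $D_xf_0(0)$ is invertible.

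The letter $F=(f,g)$ denotes an analytic map sufficiently close to $F_0$ in the supremum norm on $U$. On a fixed neighborhood of the origin, $f=0$ is a graph $x=\phi_F(y)$, with $\phi_F$ uniformly Lipschitz. The *reduced map* is
$$h_F(y):=g(\phi_F(y),y).$$
In this neighborhood $F$ has $m$ zeroes, counting multiplicities. They form the *cluster* $Z(F)$, whose diameter we write $\delta(F)$. Constants $C$ are independent of $F$ and may change from line to line.

*Regular Zeroes and Point Estimates.* Let $S_j$ be the space of forms of degree $j$ in $y_1,\dots,y_n$, and $P_j$ the space of polynomials of degree at most $j$. We call $H\in S_d^n$ *regular* if it vanishes only at the origin. Following [4], the zero of $F_0$ is *regular of order $d$* if
$$h_{F_0}=H+O(\|y\|^{d+1})$$
with $H$ regular. Then $m=d^n$, and $H$ is called the *initial form*. Every isolated zero of corank one is regular, with $d=m$. A generic zero of corank $n$ is regular, with $d=2$. We let
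$$\beta_d(h;b):=\max_{0\le j<d}\left\|\frac{D^jh(b)}{j!}\right\|^{1/(d-j)}.$$
For $n=1$ this is the estimate $\beta_m$ of [8], up to factors that stay bounded near $F_0$.

*Rigidity.* If $H$ is regular, every $Q\in H+P_{d-1}^n$ has $d^n$ zeroes in $\mathbb C^n$. We call $H$ *rigid* if these zeroes all coincide only when $Q$ is a translate $H(y-b)$.

Example 1: for $n=1$, the form $y^d$ is rigid.

Example 2: for $n\ge2$, the map $(y_1^d,\dots,y_n^d)$ is not rigid. Indeed,
$$(y_1^d-\varepsilon y_2,\ \dots,\ y_{n-1}^d-\varepsilon y_n,\ y_n^d)$$
has a single zero, which has corank one when $\varepsilon\ne0$.

*Deflations.* A *deflation of order $k$* at $F_0$ is a square system
$$\Psi_F(z):=\Psi\bigl(z,F(z),DF(z),\dots,D^kF(z)\bigr),$$
where $\Psi$ is of class $C^1$ near the $k$-jet of $F_0$ at the origin, and $\Psi_{F_0}$ vanishes at the origin with invertible differential. Nonsingular augmented systems are included, since their extra unknowns can be eliminated by the implicit function theorem.

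Near the origin, $\Psi_F$ has a unique zero $\xi(F)$, and $\|z-\xi(F)\|\le C\|\Psi_F(z)\|$. We call the deflation *faithful* if
$$\operatorname{dist}(\xi(F),Z(F))\le C\,\delta(F)$$
for all $F$ near $F_0$. We write $\kappa(F_0)$ for the least order of a faithful deflation.

### Main Notation

Throughout, $d\ge2$ and
$$s_j:=\dim S_j=\binom{n+j-1}{j},\qquad M:=\dim P_{d-1}^n=n\binom{n+d-1}{n},\qquad N:=s_d-n.$$
The pair $(n,d)$ is *exceptional* if $n=2$ or $(n,d)\in\{(3,2),(3,3),(4,2)\}$.

The *top form* of $Q\in P_d^n$ is its part of degree $d$. Its *dilations* are the maps $\tau^dQ(y/\tau)$. We write $\partial_vH$ for the derivative of $H$ in the direction $v$, and note that
$$\partial_vH=0\quad\Longrightarrow\quad H(v)=0\ \text{ and }\ DH(v)=0.\tag{1}$$

### Our Contributions

Section 1 shows that, at a regular zero, the diameter is bounded below by a multiple of $\beta_d$ exactly when the initial form is rigid.

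Sections 2 and 3 contain the main result: **no regular $H$ is rigid when $(n,d)$ is exceptional, and a generic $H$ is rigid otherwise.** The second statement is the harder one. We give $H$ nontrivial zeroes one at a time, which forces a hypothetical counterexample to vanish on a connected union of $N$ lines. We then compare the parameters of these lines with the conditions they impose on polynomials.

Section 4 deals with deflation. Every isolated multiple zero satisfies $\kappa(F_0)\le m-1$, with equality in embedding dimensions one and two. In particular, the order of the deflated map $(f,g^{[m-1]})$ of [8] cannot be lowered. At a regular zero with rigid initial form, $\kappa(F_0)=d-1$, and the stopping principle of [8] extends.

For regular zeroes, the results are as follows.

| Case | Diameter bounded below by a multiple of $\beta_d$ | $\kappa(F_0)$ |
|---|---|---|
| $n=1$ | always [7, 8] | $d-1$ |
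| $n=2$ | never | $d^2-1$ |
| $(3,2)$, $(3,3)$, $(4,2)$ | never | not determined in general |
| other $(n,d)$, generic $H$ | yes | $d-1$ |
| $F_0=(y_1^d,\dots,y_n^d)$, $n\ge2$ | no | $d^n-1$ |

### Related Work

*Cluster Location.* The corank one theory was developed further in [12]. Burr, Lee and Leykin [4] isolate clusters near regular zeroes of any corank and order by Rouché's theorem. Such criteria bound the diameter from above. Our concern is the opposite inequality.

*Deflation.* Quadratic convergence to an exact multiple zero is obtained in [9, 13, 16], among other works. Li and Zhi [17] certify a multiple zero of a nearby system. Faithfulness is a different requirement, because it measures the error against the diameter of the given cluster.

*Deformations of Constant Multiplicity.* Briançon [3] proved that every finite local quotient of $\mathbb C\{y_1,y_2\}$ is a limit of quotients of embedding dimension at most one. Granger [10] and Iarrobino [14] showed by counting parameters that this fails for complete intersections in more variables. Their work is the closest to Section 3, and the underlying question about deformations of generic complete intersections goes back to it. That count excludes deformations to corank one, whereas rigidity must exclude every deformation that lowers the order. We know of no earlier proof of generic rigidity.

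When only gradient maps are allowed, the analogue of rigidity is a theorem of Gabrielov and Kushnirenko [5]. Section 2 applies the argument of Gaffney and Lazarsfeld [6] on ramification loci.

## 1. Point Estimates and Diameters

Let $\rho(F;b)$ be the largest distance from $b$ to a zero of $h_F$. Then $\delta(F)\le C\rho(F;b)$ for all $b$, and $\rho(F;b)\le\delta(F)$ if $h_F(b)=0$.

**Theorem 1.1.** *Assume that the zero of $F_0$ is regular of order $d$, with initial form $H$. Let $(F,b)$ range over a sufficiently small neighborhood of $(F_0,0)$.*

a. *One has $\rho(F;b)\le C\beta_d(h_F;b)$.*

b. *If $H$ is rigid, then $\beta_d(h_F;b)\le C\rho(F;b)$. In particular, $\delta(F)\ge\beta_d(h_F;b)/C$ at every zero $b$ of $h_F$.*

c. *If $H$ is not rigid, there are maps $F_\tau\to F_0$ vanishing at the origin such that $\beta_d(h_{F_\tau};0)>0$ and $\delta(F_\tau)/\beta_d(h_{F_\tau};0)\to0$.*

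*Proof.* If $\beta_d(h_F;b)=0$, then $b$ has multiplicity at least $d^n$, so $\rho(F;b)=0$.

Now take $(F_\nu,b_\nu)\to(F_0,0)$ with $\beta_\nu:=\beta_d(h_{F_\nu};b_\nu)>0$. Then $\beta_\nu\to0$. By Cauchy's estimates, a subsequence of the maps
$$y\longmapsto\beta_\nu^{-d}\,h_{F_\nu}(b_\nu+\beta_\nu y)$$
converges locally uniformly to some $Q\in H+P_{d-1}^n$ with $\beta_d(Q;0)=1$. By Rouché's theorem, the $d^n$ zeroes of $Q$ are limits of $d^n$ rescaled zeroes, and these exhaust the cluster. Along the subsequence,
$$\rho(F_\nu;b_\nu)/\beta_\nu\longrightarrow\max\{\|y\|:Q(y)=0\}.\tag{2}$$
The limit is finite, which proves Part (a). Since $Q\ne H$, it is positive when $H$ is rigid, which proves Part (b).

If $H$ is not rigid, choose $G\in P_{d-1}^n\setminus\{0\}$ such that $H+G$ vanishes only at the origin. Part (c) follows from (2) applied to $F_\tau:=(f_0,\ g_0+\tau^dG(y/\tau))$, with $\tau\to0^+$. □

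## 2. The Exceptional Cases

**Theorem 2.1.** *If $(n,d)$ is exceptional, no regular $H\in S_d^n$ is rigid.*

We use Grothendieck's connectedness theorem [11, XIII, 2.1] in the following form. Let $T$ be defined by $M$ equations in an irreducible analytic germ of dimension $D$. If $T$ is the union of two analytic subgerms, neither containing the other, then their intersection has dimension at least $D-M-1$.

*Proof.* Let
$$Y:=\{(G,y)\in P_{d-1}^n\times\mathbb C^n:H(y)+G(y)=0\}.$$
Solving for the constant term of $G$ shows that $Y\simeq\mathbb C^M$. The projection $\pi:Y\to P_{d-1}^n$ is finite of degree $m=d^n$. Let $R_j$ be the germ at the origin of the set where $y$ has multiplicity at least $j$. We prove by induction that
$$\dim R_j\ge M-j+1\qquad(1\le j\le m).$$

This is clear for $j=1$. Let $j<m$, and let $R$ be a component of $R_j$ of largest dimension. We may assume $R\not\subset R_{j+1}$. The germ
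$$T:=\{(w,w')\in R\times Y:\pi(w)=\pi(w')\}$$
is defined by $M$ equations in the irreducible germ $R\times Y$. It is finite over $R$, so the diagonal $\Delta\simeq R$ is one of its components.

The closure $T'$ of $T\setminus\Delta$ is a nonempty germ, because $j<m$ and all zeroes of $H+G$ tend to $0$ with $G$. Hence $\dim(\Delta\cap T')\ge\dim R-1$. At a point of $\Delta\cap T'$, a zero of multiplicity at least $j$ merges with another zero. This intersection therefore projects into $R_{j+1}$, which completes the induction.

The translates of $H$ form a family of dimension $n$, so $H$ is not rigid if $M-m+1>n$. For $n=2$ the left side is $d+1$. For $(3,2)$, $(3,3)$ and $(4,2)$ it is respectively $5$, $4$ and $5$. □

## 3. Generic Rigidity

**Theorem 3.1.** *If $(n,d)$ is not exceptional, the rigid maps form a nonempty Zariski open subset of $S_d^n$.*

The proof occupies this section. By Example 1 we may assume $n\ge3$. We put $m=d^n$.

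### 3.1. Reduction to Corank at Least Two

Over the set of regular $H$, consider the pairs $(H,G)$ such that $H+G$ has multiplicity at least $m$ at the origin. They form a Zariski closed set that is stable under dilation. The nonzero $G$ modulo dilation form a weighted projective space, so the non-rigid $H$ form a closed subset of the regular ones.

It remains to prove that a rigid $H$ exists. **We assume that none does, and derive a contradiction.**

**Lemma 3.2.** *For generic $H$, no $Q\in H+P_{d-1}^n$ has a zero of corank one and multiplicity $m$.*

*Proof.* We first check that $M<m$. The ratio
$$\frac Mm=\frac1{(n-1)!}\prod_{i=0}^{n-1}\Bigl(1+\frac id\Bigr)$$
decreases with $d$, and is multiplied by $1/n+1/d<1$ when $n$ increases by one. At $(3,4)$, $(4,3)$ and $(5,2)$ it equals $60/64$, $60/81$ and $30/32$.

Consider the constructible set of $Q\in P_d^n$ having such a zero at the origin, and suppose that their top forms are Zariski dense. By generic smoothness, it contains a smooth subvariety whose tangent space $T$ at some point $Q$ satisfies $T+P_{d-1}^n=P_d^n$.

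Choose linear coordinates $(x,t)\in\mathbb C^{n-1}\times\mathbb C$, and write $Q=(f,g)$ with $D_xf(0)$ invertible. Let $x=\phi(t)$ solve $f=0$. The differential of $Q\mapsto h_Q\bmod t^m$ is
$$\nu(\dot f,\dot g)=\bigl(\dot g-D_xg\,(D_xf)^{-1}\dot f\bigr)(\phi(t),t)\ \in\ \mathbb C[t]/(t^m).$$
It vanishes on $T$, so $\nu(P_d^n)=\nu(P_{d-1}^n)$. Hence $\nu(P_{d-1}^n)$ is stable under multiplication by $t$. It contains $1$, so it has dimension $m$. This contradicts $M<m$. □

### 3.2. Degeneration to a Union of Lines

For $Q\in P_d^n$, let $X(Q)\subset\mathbb P^n$ be the scheme defined by homogenizing $Q$ in degree $d$. Its intersection with the hyperplane at infinity $\mathbb P^{n-1}$ is the zero scheme of the top form.

**Lemma 3.3.** *The set of $Q$ for which $X(Q)$ is connected is closed in the usual topology.*

*Proof.* The variety $\{(Q,p):p\in X(Q)\}$ is a vector bundle over $\mathbb P^n$, hence irreducible. It maps properly onto $P_d^n$. Its Stein factorization gives an irreducible variety with a finite surjective map to $P_d^n$, whose fiber over $Q$ is the set of connected components of $X(Q)$. A finite surjective map from an irreducible variety to a smooth one is open. Thus having at least two components is an open condition. □

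Call $H$ *transverse* if $DH$ has rank $n-1$ at each zero of $H$ in $\mathbb P^{n-1}$. This open condition says that the zero scheme is finite and reduced, possibly empty. Call $Q$ *admissible* if:

- its top form $H$ is transverse, and $Q$ is not a translate of $H$;
- $X(Q)$ is connected;
- the tangent space of $X(Q)$ has dimension at least two at some point.

Admissibility is invariant under translations and dilations. Translation by $b$ adds $\partial_bH$ to the part $Q_{d-1}$ of degree $d-1$. For a fixed Hermitian product, we can therefore *normalize* an admissible $Q$ so that
$$Q_{d-1}\perp\partial_vH\ \text{ for all }v,\qquad\|Q-H\|=1.\tag{3}$$

If $H$ is transverse, (1) shows that no translate of $H$ satisfies (3). Together with Lemma 3.3, this gives a compactness property. If the top forms of normalized admissible maps converge to a transverse $H$, then a subsequence converges to an admissible map with top form $H$.

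For $0\le k\le N$, let $\mathcal H_k$ be the set of $(u_1,\dots,u_k,H)$ such that the points $u_i\in\mathbb P^{n-1}$ impose independent conditions on $S_d$, and $H$ is transverse and vanishes at each $u_i$.

**Lemma 3.4.** *The variety $\mathcal H_k$ is nonempty and irreducible. At a general point of it, $H$ has no zero in $\mathbb P^{n-1}$ other than $u_1,\dots,u_k$.*

*Proof.* This variety is open in a vector bundle over an open subset of $(\mathbb P^{n-1})^k$. Having a zero scheme of length at most $k$ is an open condition, so one example suffices.

The general position theorem [2, III.1] states that a general hyperplane section of an irreducible nondegenerate curve in $\mathbb P^s$ consists of at least $s$ distinct points, any $s$ of which are independent. Apply it to the curve defined by $n-2$ general forms of degree $d$, whose Veronese image spans a $\mathbb P^{N+1}$.

We obtain $n-1$ forms meeting transversally, such that any $N+1$ of their common zeroes impose independent conditions on $S_d$. Choose $k$ of these zeroes, and a last form vanishing at them and at none of the others. □

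**Proposition 3.5.** *For every $k\le N$ and every $(u_1,\dots,u_k,H)\in\mathcal H_k$, there are an admissible $Q$ with top form $H$ and lines $L_i$ with $u_i\in L_i\subset X(Q)$. If $k\ge1$ and $H$ has no other zero, then $X(Q)=L_1\cup\dots\cup L_k$ as a set.*

*Proof.* We use induction on $k$. By the compactness property and compactness of the Grassmannian, it suffices to prove the first assertion at a general point of $\mathcal H_k$.

For $k=0$, our assumption provides a non-translate $Q$ with a single zero. By Lemma 3.2, this zero has corank at least two, so $Q$ is admissible.

Let $k\ge1$, and suppose that the zeroes of $H$ are exactly $u_1,\dots,u_k$. For any admissible $Q$ with top form $H$, the scheme $X(Q)$ meets the hyperplane at infinity in $k$ reduced points. Thus $\dim X(Q)\le1$, and its tangent spaces at the $u_i$ have dimension at most one.

By admissibility, $X(Q)$ also has an affine point and is connected. It therefore has no isolated point, and its underlying reduced scheme is a curve of degree $k$. This proves the second assertion.

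By induction we can choose $Q$ so that this curve contains lines through $u_1,\dots,u_{k-1}$. These lines are distinct, since each has only one point at infinity. The rest of the curve has degree one and passes through $u_k$. □

Take a sufficiently general point of $\mathcal H_N$. We obtain an admissible $Q$ with the following properties:

- the $(n-1)N$ affine coordinates of $u_1,\dots,u_N$ are algebraically independent over $\mathbb Q$;
- the components of $H$ are a basis of the forms of degree $d$ vanishing at the $u_i$;
- $X(Q)$ is supported on a connected union of lines $L_i\ni u_i$.

Moreover $X(Q)$ is smooth at each $u_i$, hence smooth outside a finite set. We show that no such $Q$ exists.

### 3.3. Counting Parameters and Conditions

We have $N-s_{d-1}=\binom{n+d-2}{d}-n$. The binomial coefficient increases with $d$. It is at least $2n$ for $(n,d)=(4,3)$, and for $d=2$, $n\ge5$. Hence
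$$N=s_{d-1}+d-2\quad(n=3),\qquad N\ge s_{d-1}+n\quad(n\ge4).\tag{4}$$
In particular, no nonzero form of degree less than $d$ vanishes at $N-1$ of the $u_i$.

Let $r$ be the largest order of vanishing of the map $Q$ at a point of $\mathbb C^n$. Since $Q$ is not a translate of $H$, we have $1\le r\le d-1$. Translate so that this order is attained at the origin. Renumber the lines so that $0\in L_1$ and each later line meets an earlier one.

Some line misses the origin. Otherwise every homogeneous part of $Q-H$ would vanish at all the $u_i$, giving $Q=H$. We dilate $Q$ by a number transcendental over the field of definition of the lines. That field then contains an element transcendental over the coordinates of the $u_i$.

Let $K_k\subset\mathbb C$ be the algebraic closure of the field of definition of $L_1,\dots,L_k$, with $K_0=\overline{\mathbb Q}$. Put
$$t_k:=\operatorname{trdeg}(K_k/K_{k-1}).$$
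Thus $t_k$ is the dimension of the smallest variety of lines that is defined over $K_{k-1}$ and contains $L_k$. By our choice of dilation,
$$\sum_{k=1}^Nt_k\ge(n-1)N+1.\tag{5}$$

Let $V_k\subset P_d$ consist of the polynomials that vanish to order at least $r$ at the origin and vanish on $L_1,\dots,L_k$. Let $W_k:=V_k\cap P_{d-1}$. These spaces are defined over $K_k$, and $V_k$ contains the components of $Q$. Taking highest homogeneous parts shows that $W_N=0$ and $\dim V_N=n$.

Define
$$a_k:=\dim W_{k-1}-\dim W_k,\qquad c_k:=\dim V_{k-1}-\dim V_k,\qquad e_k:=c_k-a_k-1.$$
Since $\dim V_0-\dim W_0=s_d=N+n$, we obtain
$$\sum_{k=1}^Ne_k=0,\qquad\sum_{k=1}^Na_k=w:=s_r+\dots+s_{d-1}.\tag{6}$$
For the first line, $t_1=n-1$, $a_1=d-r$ and $e_1=0$.

### 3.4. The Contribution of One Line

Put $r':=r$ if $n\ge4$, and $r':=\max(r,2)$ if $n=3$.

**Lemma 3.6.** *For every $k$, the following hold.*

a. *One has $t_k\le n$ and $e_k\ge-1$. If $e_k=-1$, then $t_k=0$.*

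b. *If $e_k=0$ and $t_k=n$, then $a_k\ge d-1$.*

c. *If $e_k=0$ and $t_k=n-1$, then $a_k\ge d-r'$.*

d. *If $n=3$ and $t_k=3$, then $a_k+e_k\ge2$.*

*Proof.* The lines meeting a given line form an irreducible variety of dimension $n$, so $t_k\le n$.

Let $B\subset\mathbb P^n$ be the scheme defined by $V_{k-1}$, homogenized in degree $d$. It is defined over $K_{k-1}$ and contained in $X(Q)$. Let $\sigma$ be an affine parameter on $L_k$. Write $\bar V,\bar W\subset\mathbb C[\sigma]$ for the restrictions of $V_{k-1},W_{k-1}$ to $L_k$. They have dimensions $c_k,a_k$, and
$$\bar V\supset\bar W+\sigma\bar W.$$

If $c_k>0$, this inclusion gives $c_k\ge a_k+1$. If $c_k=0$, then $e_k=-1$ and $L_k$ is a component of $B$. In that case $L_k$ is defined over $K_{k-1}$, so $t_k=0$. This proves Part (a).

Assume now that $e_k=0$. We claim that
$$\operatorname{length}(B\cap L_k)=d-a_k.\tag{7}$$
We use an elementary fact. If $A\subset\mathbb C[\sigma]$ has dimension $a\ge1$ and $\dim(A+\sigma A)=a+1$, then $A$ has a basis $\chi,\sigma\chi,\dots,\sigma^{a-1}\chi$. Indeed, for $a\ge2$ the space $A':=\{p\in A:\sigma p\in A\}$ has dimension $a-1$ and satisfies $A'+\sigma A'=A$, so induction applies.

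Consequently $\bar V$ has a basis $\chi,\sigma\chi,\dots,\sigma^{a_k}\chi$. This is also true when $a_k=0$. The common zeroes have length $\deg\chi$ in the affine line and $d-a_k-\deg\chi$ at infinity, which proves (7).

Let $E$ be the set of points at which $B$ is not smooth of dimension one. It is finite, and its points are defined over $K_{k-1}$. Outside $E$, the scheme $B$ is a reduced union of some of the lines $L_i$, $i\ne k$, each defined over $K_{k-1}$.

*Case 1: $L_k$ contains a point $p\in E$.* Then $t_k\le n-1$. If equality holds, $L_k$ is generic over $K_{k-1}$ among the lines through $p$. Since $n\ge3$, it meets $B$ nowhere else. The length of the intersection is then the least order at $p$ of a member of $V_{k-1}$. This is at most the order of $Q$ at $p$, hence at most $r$. (At infinity, the homogenization of $Q$ has order one.)

*Case 2: $L_k$ misses $E$.* The length in (7) is then the number of lines of $B$ met by $L_k$, and the intersection points are distinct. If there are at least two, then $t_k\le2$.

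If there are at least three, these lines are pairwise skew. Otherwise two of them would be coplanar with $L_k$, and three of the $u_i$ would be collinear. The lines meeting three pairwise skew lines form a family of dimension at most one, so $t_k\le1$.

With (7), the two cases give Parts (b) and (c).

For Part (d), $L_k$ is generic over $K_{k-1}$ among the lines meeting some $L_i$ with $i<k$. By semicontinuity, $c_k$ is at least the rank of the restriction of $V_{k-1}$ to any line meeting $L_i$.

Choose a line at infinity through $u_i$ and no other $u_j$. The three components of $H$ remain independent on it. Otherwise, dividing a nonzero combination of them by the equation of that line would give a form of degree $d-1$ vanishing at the other $N-1$ points. Hence $c_k\ge3$. □

### 3.5. Proof of Theorem 3.1

For $\lambda,\mu>0$, put
$$\Theta_k:=a_k+\lambda e_k+\mu(n-1-t_k).$$
By (5) and (6),
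$$w\ge\mu+\sum_{k=1}^N\Theta_k.\tag{8}$$
Lemma 3.6 gives the following bounds, which cover all cases.

| Case | Lower bound on $\Theta_k$ |
|---|---|
| $e_k=-1$ | $(n-1)\mu-\lambda$ |
| $e_k\ge0$, $t_k\le n-2$ | $\mu$ |
| $e_k=0$, $t_k=n-1$ | $d-r'$ |
| $e_k=0$, $t_k=n$ | $d-1-\mu$ |
| $e_k\ge1$, $t_k=n-1$ | $\lambda$ |
| $e_k\ge1$, $t_k=n$ | $\lambda-\mu$; also $\lambda+1-\mu$ if $n=3$ and $\lambda\ge1$ |

*Case $n\ge4$.* Take
$$\theta:=\min\Bigl(d-r,\frac{d-1}2\Bigr),\qquad\mu:=\theta,\qquad\lambda:=2\theta.$$
Every row gives $\Theta_k\ge\theta$, so $w\ge\theta(N+1)$ by (8).

If $\theta=d-r$, this contradicts $w\le(d-r)s_{d-1}\le\theta N$. Otherwise $\theta=(d-1)/2$. Convexity of the sequence $(s_j)$ and (4) then give
$$w\le s_1+\dots+s_{d-1}\le\frac{d-1}2\,(n+s_{d-1})\le\theta N,$$
again a contradiction.

*Case $n=3$.* Here $d\ge4$. Take
$$\theta:=\min(d-r',\,d/3)\ge1,\qquad\mu:=2\theta-1,\qquad\lambda:=3\theta-2.$$
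Again every row gives $\Theta_k\ge\theta$. Since $\Theta_1=d-r$, inequality (8) yields
$$w\ge\theta(N+1)+d-r-1.\tag{9}$$

If $\theta<d/3$, then $r'>2d/3>2$, so $r'=r$ and $\theta=d-r$. Thus $w\le\theta s_{d-1}\le\theta N$, contradicting (9).

If $\theta=d/3$, then
$$w=\binom{d+2}3-\binom{r+2}3,\qquad\theta(N+1)=\binom{d+2}3-\frac{2d}3.$$
Inequality (9) becomes
$$\frac d3\le r+1-\binom{r+2}3\le1,$$
which contradicts $d\ge4$. □

## 4. Deflated Maps

**Theorem 4.1.** *Let the origin be an isolated zero of $F_0$ of multiplicity $m\ge2$.*

a. *One always has $\kappa(F_0)\le m-1$.*

b. *If the zero is regular of order $d$ with rigid initial form, then $\kappa(F_0)=d-1$.*

c. *If $n\le2$, or if $F_0=(y_1^d,\dots,y_n^d)$, then $\kappa(F_0)=m-1$. For any deflation of smaller order, there are maps $F$ arbitrarily close to $F_0$ whose cluster is a single point different from $\xi(F)$.*

We construct the deflations first, and then prove the lower bounds.

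### 4.1. Cluster Approximation in the Rigid Case

Assume the hypothesis of Part (b). By (1), the map $v\mapsto\partial_vH$ has a linear left inverse $\Lambda:S_{d-1}^n\to\mathbb C^n$. Let $\psi_F(b)$ be the image under $\Lambda$ of the term of degree $d-1$ in the Taylor expansion of $h_F$ at $b$.

We have $\psi_{F_0}(b)=b+O(\|b\|^2)$, so $\psi_F$ has a unique simple zero $\eta$ near the origin. At a zero $b$ of $h_F$, Theorem 1.1 gives
$$\|b-\eta\|\le C\|\psi_F(b)\|\le C\beta_d(h_F;b)\le C\delta(F).\tag{10}$$

Differentiating $g$ along the level sets of $f$ extends $\psi_F$ to a function of $(x,y)$ that is rational in the $(d-1)$-jet of $F$. Together with $f$, it forms a deflation of order $d-1$ with zero $(\phi_F(\eta),\eta)$. By (10), this deflation is faithful. For $n=1$ it is the map $(f,g^{[m-1]})$ of [8], up to a constant factor.

The same estimates give a stopping test for the reduced map, which is $F$ itself when $q=0$.

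**Proposition 4.2.** *Assume that the zero is regular with rigid initial form, and that $(F,b_0)$ is sufficiently close to $(F_0,0)$. Let $(b_k)$ be the Newton sequence of $\psi_F$. Stop at the first $K$ such that*
$$\|b_{K+1}-b_K\|\le\beta_d(h_F;b_K)^2.$$
*If $\delta(F)>0$, then $K\le\log_2\log(1/\delta(F))+C$. Both $\beta_d(h_F;b_K)$ and $\rho(F;b_K)$ lie between $\delta(F)/C$ and $C\delta(F)$.*

*Proof.* The sequence converges quadratically to $\eta$, uniformly in $F$, and $\|b_k-\eta\|\le2\|b_{k+1}-b_k\|$. Theorem 1.1(a) gives $\beta_d(h_F;b_k)\ge\delta(F)/C$ for all $k$. This yields the bound on $K$.

Put $\beta:=\beta_d(h_F;b_K)$. Theorem 1.1(b) and (10) give
$$\beta\le C\rho(F;b_K)\le C\bigl(\|b_K-\eta\|+\delta(F)\bigr)\le C\bigl(\beta^2+\delta(F)\bigr).$$
In a small enough neighborhood $C\beta\le1/2$, and the result follows. □

### 4.2. Proof of Part (a) of Theorem 4.1

Given a point $a$ and an $(m-1)$-jet at $a$, let $\tilde F$ be the map with this jet that differs from $F_0$ by a polynomial map of degree less than $m$. Define $\Psi$ to be $a$ minus the centroid of $Z(\tilde F)$, counting multiplicities.

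Fix small balls $U'\Subset U''\Subset U$ around the origin, such that $F_0$ has no other zero in $\overline{U''}$. By the logarithmic residue formula [1], the power sums
$$\pi_\alpha(F):=\sum_{\zeta\in Z(F)}(\zeta-a)^\alpha,\qquad1\le|\alpha|\le m,$$
are integrals over a fixed sphere inside $U'$. They are therefore $C^1$ functions of $F$ near $F_0$, with uniformly bounded differentials for the supremum norm on $U'$. Since $\Psi_{F_0}(a)=a$, the map $\Psi$ is a deflation of order $m-1$.

Take $a\in Z(F)$, and form $\tilde F$ from the jet of $F$ at $a$. For $0\le t\le1$, put
$$F_t:=F+t(\tilde F-F),\qquad\pi(t):=\max_\alpha|\pi_\alpha(F_t)|.$$
Fix finitely many linear forms $\ell$ whose $m$th powers span the forms of degree $m$. Taylor's formula gives
$$\tilde F-F=\sum_\ell\ell(z-a)^mE_\ell(z),$$
with $E_\ell$ analytic and uniformly bounded on $U''$.

The polynomial $\prod_{\zeta\in Z(F_t)}\ell(z-\zeta)$ belongs locally to the ideal of $F_t$. By Cartan's Theorem B, it belongs to this ideal on $U''$. By Newton's identities, it differs from $\ell(z-a)^m$ by $O(\pi(t))$. Hence
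$$\tilde F-F=A_tF_t+O(\pi(t))$$
for some matrix $A_t$ analytic on $U''$.

For small $s$, the map $(I+sA_t)F_t$ has the same zeroes in $U'$ as $F_t$, with the same multiplicities. The differential of $\pi_\alpha$ at $F_t$ therefore vanishes on $A_tF_t$, and
$$\Bigl|\frac{d}{dt}\pi_\alpha(F_t)\Bigr|\le C\pi(t).$$
Gronwall's inequality gives $\pi(1)\le C\pi(0)\le C\delta(F)$. Finally,
$$\|a-\xi(F)\|\le C\|\Psi_F(a)\|\le C\pi(1)\le C\delta(F).\qquad\square$$

### 4.3. Lower Bounds on the Order

**Lemma 4.3.** *Suppose that a deflation of order $k$ satisfies $\xi(F)\in Z(F)$ for all $F$ near $F_0$ with $\delta(F)=0$. If a map $F_1$ sufficiently close to $F_0$ has at the origin a regular zero of order $d_1$ and multiplicity $m$, then $k\ge d_1-1$.*

*Proof.* Use coordinates adapted to $F_1=(f_1,g_1)$, and let $v$ be a unit vector in the reduced variables. Let $p_\tau$ be the Taylor polynomial of degree $d_1-1$ of $h_{F_1}$ at $\tau v$.

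The map $\hat F_\tau:=(f_1,g_1-p_\tau)$ tends to $F_1$ as $\tau\to0$. Its cluster is the single point $z_\tau:=(\phi_{F_1}(\tau v),\tau v)$.

If $k\le d_1-2$, the derivatives of $p_\tau$ of order at most $k$ at $\tau v$ are $O(\tau^2)$. Thus
$$0=\Psi_{\hat F_\tau}(z_\tau)=\Psi_{F_1}(z_\tau)+O(\tau^2).$$
But $\xi(F_1)=0$, so $|\tau|\le\|z_\tau\|\le C\|\Psi_{F_1}(z_\tau)\|$. This is a contradiction for small $\tau$. □

The ideals of colength $m$ in $\mathbb C\{y\}$ contain all monomials of degree $m$. Viewed as subspaces of $P_{m-1}$, they form a projective algebraic set, the *punctual Hilbert scheme*.

**Lemma 4.4.** *If ideals $I_\nu$ of colength $m$ tend to the ideal of $h_{F_0}$, there are maps $F_\nu\to F_0$ such that $h_{F_\nu}$ generates $I_\nu$.*

*Proof.* Choose $p_\nu\to0$ in $P_{m-1}^n$ such that the components of $h_{F_0}+p_\nu$ lie in $I_\nu$. The map $F_\nu:=(f_0,g_0+p_\nu)$ has multiplicity at most $m$ at the origin, so these components generate $I_\nu$. □

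*Proof of Parts (b) and (c) of Theorem 4.1.* Part (b) follows from Section 4.1 and Lemma 4.3 with $F_1=F_0$.

For Part (c), it suffices to find maps $F_1$ arbitrarily close to $F_0$ having at the origin a zero of corank one and multiplicity $m$. Lemma 4.3 then applies with $d_1=m$, and Part (a) gives the matching upper bound.

For $n=1$, take $F_0$ itself. For $(y_1^d,\dots,y_n^d)$, use Example 2. For $n=2$, Briançon's theorem [3] states that the ideals with quotient isomorphic to $\mathbb C[t]/(t^m)$ are dense in the punctual Hilbert scheme. Lemma 4.4 then provides the required maps. □

We end with an algebraic consequence. For $n=3$, the survey [15, Table 1] records that the punctual Hilbert scheme has components besides the curvilinear one, but lists none as described. Theorem 3.1 describes one for each $d\ge4$.

**Corollary 4.5.** *If $(n,d)$ is not exceptional, the ideals of regular zeroes of order $d$ in $\mathbb C\{y_1,\dots,y_n\}$ are dense in an irreducible component of the punctual Hilbert scheme of colength $d^n$.*

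*Proof.* These ideals are parameterized by an open subset of a space of jets, so they form an irreducible family. Take $F_0=H$ rigid. By Lemma 4.4, every ideal near that of $H$ is generated by a nearby $F$ with $Z(F)=\{0\}$. Theorem 1.1(b) gives $\beta_d(F;0)=0$. The family therefore contains a neighborhood of the ideal of $H$. □
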